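\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ali}[1]{\begin{align} #1 \end{align}}
\newcommand{\nn}{\nonumber}
\newcommand{\mat}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\lsup}{\lambda_\mathrm{sup}}
\newcommand{\lA}{\lambda_\mathrm{A}}
\newcommand{\lB}{\lambda_\mathrm{B}}
\newcommand{\lbar}{\bar{\lambda}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{An Order-Optimal Pairwise Upper Bound on the Maximum Hessian Eigenvalue for Cross-Entropy Loss in Nonlinear Smooth Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint, January 2027}{}
\maketitle

\begin{abstract}
The sharpness of a trained neural network (NN) is commonly measured by the maximum eigenvalue $\lambda_1$ of the loss Hessian.
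For three-layer NNs with cross-entropy loss, Omae et al.\ recently used the Wolkowicz-Styan inequality to bound $\lambda_1$ by a closed form in the parameters and the pairwise inner products of the training samples.
Their bound has no accuracy guarantee. We show that with $M$ inputs and $N$ hidden neurons it can be too large by a factor of order $\sqrt{MN}$, even at a global minimum.
We then derive a closed form in the same quantities that always lies between $\lambda_1$ and the earlier bound.
At every local minimum, for any set of $I$ samples, it is within a factor $7\sqrt{\min\{I,M\}}$ of $\lambda_1$ if the activation is monotone, and within a factor $7\sqrt{\min\{I,M^2,MN\}}$ otherwise.
The error factor therefore stays bounded as the width and the sample size grow.
For every nonconstant smooth activation, we prove that no formula coupling the samples two at a time can improve these factors by more than an absolute constant.
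For Sigmoid and SmoothReLU with normalized inputs, we also give bounds whose cost is linear in the sample size and nearly linear in the width.
\end{abstract}

\section{Introduction}
Flat minima of the training loss have long been associated with good generalization of neural networks (NNs)~\cite{hochreiter}, although the association depends on the parametrization~\cite{dinh}.
A standard measure of sharpness is the maximum eigenvalue $\lambda_1$ of the loss Hessian.
It can be estimated numerically~\cite{ghorbani}, but such an estimate does not show how $\lambda_1$ depends on the data and the parameters.

Omae et al.~\cite{omae} gave an analytical answer for three-layer NNs with smooth activations and cross-entropy loss.
They computed the traces of the Hessian and of its square, and inserted them into the inequality of Wolkowicz and Styan~\cite{ws}.
The result is an upper bound $\lsup\geq\lambda_1$ built from sums over pairs of training samples.
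It relates sharpness to the weights, the width and the orthogonality of the samples, and it was accurate in their experiments on small networks.
Two questions remain.
How large can $\lsup/\lambda_1$ be, and how accurately can any formula of this pairwise kind describe $\lambda_1$?

This paper answers both questions up to absolute constants.
Let $M$, $N$ and $I$ be the input dimension, the width and the sample size.
The ratio $\lsup/\lambda_1$ can be of order $\sqrt{MN}$ at a global minimum (Proposition~\ref{prop_loose}).
We construct a pairwise closed form $\lambda_\star$ with $\lambda_1\leq\lambda_\star\leq\lsup$ at every parameter.
At local minima, $\lambda_\star/\lambda_1$ is at most $7\sqrt{\min\{I,M\}}$ for monotone activations and at most $7\sqrt{\min\{I,M^2,MN\}}$ for all others (Theorem~\ref{th_main}).
Nothing is assumed about the data or the size of the weights.
Both orders are the best possible for pairwise formulas (Theorem~\ref{th_opt}).
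In particular, for wide NNs and large samples the optimal factor has order $\sqrt M$ for the linear, Sigmoid, Tanh and SmoothReLU activations, and order $M$ for GELU.

\section{Related works}
The closest work is~\cite{omae}, whose model we adopt.
Its sequel~\cite{omae2} differentiates $\lsup$ and uses the gradient for regularization, leaving the bound itself unchanged.
Closed-form spectra are known for certain linear and ReLU networks~\cite{singh} and for the Gauss-Newton matrix of balanced deep linear networks with whitened inputs~\cite{jsingh}.
The second derivative of the output of a three-layer NN is block diagonal, with one block per neuron.
This fact is standard in the theory of wide networks~\cite{liu,riedl}, and Dong et al.~\cite{dong} study the block structure of the loss Hessian at random initialization.
We use it at arbitrary parameters.

For general matrices, the Wolkowicz-Styan inequalities have been refined with higher moments~\cite{sharma,verma}.
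Indeed, $(\tr\,\bm H^{2k})^{1/2k}$ tends to the spectral norm of a symmetric matrix $\bm H$ as $k$ grows.
For the loss Hessian, this expression is a sum over cycles of $2k$ samples, or a product of matrices of the full parameter dimension.
Our aim is to find what can be achieved with pairs of samples, as in~\cite{omae}.

Several of our tools are classical.
Comparing a partitioned matrix with the norms of its blocks goes back at least to~\cite{feingold}.
Our treatment of monotone activations is a matrix-valued form of the Schur test and the Collatz-Wielandt bound; see~\cite{horn} and, for nonlinear maps,~\cite{lemmens}.
For other activations we use the standard comparison between a positive semi-definite matrix and its partial trace.
The optimality proof uses the principle that formulas with two indices cannot separate structures that color refinement does not separate~\cite{immerman,grohe}.
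It hides signs in the manner of graph lifts~\cite{bilu}, and it uses the quadratic-phase vectors of Wootters and Fields~\cite{wootters}.
The forms of these tools that we need are proved in the appendix.

\section{Model and Loss Function}
\subsection{3-Layer Neural Network}
The training data are $(\bm x_i,q_i)\in\mathbb R^M\times\{0,1\}$ for $1\leq i\leq I$, and we put $\bm h_i=\mat{1&\bm x_i^\top}^\top$.
The activation $f:\mathbb R\to\mathbb R$ is any twice continuously differentiable function.
Appendix~\ref{app_act} lists the five activations considered in~\cite{omae}.
Hidden neuron $n\in\{1,\dots,N\}$ has incoming weights $\bm w_n\in\mathbb R^{M+1}$, the first of which is its bias, and outgoing weight $v_n$.
The output bias is $v_0$, and we set $r_{i0}=1$.
The NN computes
\ali{
y_{in}=\bm w_n^\top\bm h_i,\quad r_{in}=f(y_{in}),\quad z_i=\sum_{n=0}^N v_nr_{in},\quad p_i=\frac1{1+\exp(-z_i)}.\nn
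}
We group the parameters by neuron, as $\bm\theta_0=v_0$ and $\bm\theta_n=\mat{\bm w_n^\top&v_n}^\top$.
The full vector $\bm\theta$ has dimension $D=MN+2N+1$.
With $a_{in}=v_nf'(y_{in})$ and $a_{i0}=0$, the gradient $\bm g_i=\partial z_i/\partial\bm\theta$ has the blocks
\ali{
\bm g_{i0}=1,\qquad \bm g_{in}=\mat{a_{in}\bm h_i\\ r_{in}}\quad(n\geq1).\nn
}

\subsection{Cross-Entropy Loss}
The loss is
\ali{
L(\bm\theta)=-\sum_{i=1}^I\big(q_i\log p_i+(1-q_i)\log(1-p_i)\big).\nn
}
We write $\delta_i=p_i-q_i$ and $s_i'=p_i(1-p_i)$.
Let $\bm H$ be the Hessian of $L$, with blocks $\bm H_{nm}$ for $0\leq n,m\leq N$ and eigenvalues $\lambda_1\geq\dots\geq\lambda_D$.
Since $\bm H_{00}=\sum_is_i'>0$, we always have $\lambda_1>0$.
Accuracy will be measured against
\ali{
\lbar=\lambda_1+\max\{0,-\lambda_D\}.\nn
}
This equals $\lambda_1$ whenever $\bm H\succeq0$, and hence at every local minimum.
In general, $\|\bm H\|\leq\lbar\leq2\|\bm H\|$.
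Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_\F$ is the Frobenius norm, $\bm E$ is an identity matrix, $\bm 1$ and $\bm J$ are the all-ones vector and matrix, and $t_+=\max\{t,0\}$.

\section{The Main Theorem}
\subsection{Looseness of the Wolkowicz-Styan Bound}
For a symmetric $d\times d$ matrix $\bm A$, define
\ali{
\omega(\bm A)=\mu+\sqrt{d-1}\,\sigma,\qquad \mu=\frac{\tr\,\bm A}d,\quad \sigma^2=\frac{\tr\,\bm A^2}d-\mu^2.\label{eq_ws}
}
The main theorem of~\cite{omae} states that $\lambda_1\leq\lsup:=\omega(\bm H)$.
One always has $\lsup\leq\|\bm H\|_\F\leq\sqrt D\,\lbar$, by Lemma~\ref{lem_ws} in the appendix.
This order is attained.
\begin{proposition}\label{prop_loose}
Let $f$ be Sigmoid, Tanh, SmoothReLU or GELU, and let $M\geq3$ and $N\geq1$.
There are a data set with $I\leq2MN$ and $\|\bm x_i\|^2\leq M$, and a global minimum of $L$, at which
\ali{
\lsup\geq\tfrac25\sqrt D\,\lambda_1.\label{eq_loose}
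}
\end{proposition}
\begin{proof}
See Appendix~\ref{pf_loose}.
\end{proof}
In this example, different neurons are sharp in different directions.
The bound $\lsup$ accumulates their curvatures, while $\lambda_1$ sees only the largest one.
We therefore treat the individual neurons separately from their interactions.

\subsection{Upper Bound on the Maximum Eigenvalue of the Hessian}
Put $\omega_n=\omega(\bm H_{nn})$, and let $\bm O$ be $\bm H$ with all the blocks $\bm H_{nn}$ replaced by zero.
Our first bound is
\ali{
\lA=\min_{t\in\mathbb R}\Theta(t),\qquad \Theta(t)=t+\Big(\|\bm O\|_\F^2+\sum_{n=0}^N(\omega_n-t)_+^2\Big)^{1/2}.\label{eq_A}
}
The minimum is evaluated explicitly in Proposition~\ref{prop_min}.

The second bound looks inside $\bm O$.
Let $\bm O_w$ be its principal submatrix for $\bm w_1,\dots,\bm w_N$, and let $\bm O_v\in\mathbb R^{D\times(N+1)}$ consist of its columns for $v_0,\dots,v_N$.
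Put $\bm Q_v=\bm O_v^\top\bm O_v$, and let $\bm Q_w$ be the $N\times N$ matrix of the traces of the blocks of $\bm O_w^2$.
Define a map $T$ on nonnegative vectors $\bm c\in\mathbb R^N$ by
\ali{
T(\bm c)_n=\Big\|\sum_{i=1}^I\tau_{in}(\bm c)\,\bm h_i\bm h_i^\top\Big\|_\F,\qquad
\tau_{in}(\bm c)=s_i'|a_{in}|\sum_{1\leq m\leq N,\ m\neq n}|a_{im}|c_m.\label{eq_T}
}
Let $k=\lceil\log_2(N+1)\rceil$, and let $T^k$ be the $k$-fold composition of $T$.
We set
\ali{
\pi_w&=\begin{cases}
\big(\max_nT^k(\bm 1)_n\big)^{1/k},&f\text{ monotone},\\
\sqrt{M+1}\,(\tr\,\bm Q_w^k)^{1/2k},&\text{otherwise},
\end{cases}
\qquad \pi_v=(\tr\,\bm Q_v^k)^{1/2k},\nn\\
\lB&=\max_n\omega_n+\pi_w+\tfrac2{\sqrt3}\pi_v.\label{eq_B}
}
Theorem~\ref{th_closed} expresses every ingredient of $\lA$ and $\lB$ as a single or double sum over the samples.
Our main result is the following.

\begin{theorem}\label{th_main}
Let $\lambda_\star=\min\{\lA,\lB\}$.
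For every activation $f$, every data set and every $\bm\theta$,
\ali{
&\lambda_1\leq\lambda_\star\leq\lsup,\label{eq_main1}\\
&\lambda_\star\leq7\rho_f\,\lbar,\qquad
\rho_f=\begin{cases}
\sqrt{\min\{I,M\}},&f\text{ monotone},\\
\sqrt{\min\{I,M^2,MN\}},&\text{otherwise}.
\end{cases}\label{eq_main2}
}
In particular, $\lambda_\star/(7\rho_f)\leq\lambda_1\leq\lambda_\star$ at every local minimum.
The first bound alone satisfies $\lambda_1\leq\lA\leq\min\{\lsup,3\sqrt I\,\lbar\}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf_main}.
\end{proof}
For Sigmoid, Tanh and SmoothReLU, the minima in Proposition~\ref{prop_loose} thus have $\lsup/\lambda_\star\geq\frac2{35}\sqrt N$.
The improvement is also strict at every point, unless each neuron satisfies one exact identity.
\begin{proposition}
Let $\mu,\sigma$ be as in Eq.~\eqref{eq_ws} for $\bm A=\bm H$, and let $t_0=\mu-\sigma/\sqrt{D-1}$. Then
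\ali{
\lambda_\star=\lsup\ \Rightarrow\ \tr(\bm H_{nn}-t_0\bm E)=\|\bm H_{nn}-t_0\bm E\|_\F\ \text{ for all }n.\label{eq_equal}
}
\end{proposition}
\begin{proof}
See Appendix~\ref{pf_main}.
\end{proof}

\subsection{Optimality among Pairwise Formulas}
We now define what it means to couple the samples two at a time.
Fix $f$, $M$, $N$ and $I$.
Start from the $I\times I$ arrays whose $(i,j)$ entries are
\ali{
\bm x_i^\top\bm x_j,\qquad (\bm E)_{ij},\qquad q_i,\qquad y_{in}\ \ (1\leq n\leq N),\qquad (\bm\theta)_d\ \ (1\leq d\leq D).\nn
}
A \emph{pairwise array} is obtained from these by finitely many of the following operations:
\begin{enumerate}
\item applying an arbitrary real function entrywise to finitely many arrays;
\item transposing an array;
\item replacing each entry of an array by the sum, or the maximum, of its row.
\end{enumerate}
A \emph{pairwise formula} is the sum of the entries of a pairwise array.
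Double sums may thus be nested to any depth, and any computation may be applied to their values.
The bound $\lsup$ is a pairwise formula, and so is $\lambda_\star$, by Theorem~\ref{th_closed}.

\begin{theorem}\label{th_opt}
Let $f$ be nonconstant, let $M,N\geq1$, and let $I\geq4$ be even.
Let $U$ be a pairwise formula such that $U\geq\lambda_1$ at every global minimum of $L$, for every data set.
Then there are a data set and a global minimum at which
\ali{
U\geq\begin{cases}
\frac18\rho_f\,\lambda_1,&f\text{ monotone},\\[2pt]
\frac1{111}\rho_f\,\lambda_1,&\text{otherwise}.
\end{cases}\label{eq_opt}
}
\end{theorem}
\begin{proof}
See Appendices~\ref{pf_opt1}, \ref{pf_opt2}, and \ref{pf_opt3}.
\end{proof}

\section{Key Ingredients for the Main Theorem}
\subsection{Hessian}
The following is the Hessian computed in~\cite{omae}, regrouped by neuron.
\begin{proposition}
Put $\alpha_{in}=s_i'a_{in}^2+\delta_iv_nf''(y_{in})$ and $\beta_{in}=s_i'a_{in}r_{in}+\delta_if'(y_{in})$. Then
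\ali{
\bm H_{nm}=\sum_is_i'\bm g_{in}\bm g_{im}^\top\quad(n\neq m),\qquad
\bm H_{nn}=\sum_i\mat{\alpha_{in}\bm h_i\bm h_i^\top&\beta_{in}\bm h_i\\ \beta_{in}\bm h_i^\top&s_i'r_{in}^2}\quad(n\geq1).\label{eq_hess}
}
\end{proposition}
\begin{proof}
See Appendix~\ref{pf_closed}.
\end{proof}

\subsection{Closed Forms}
The inner products of the samples enter through $\kappa_{ij}=1+\bm x_i^\top\bm x_j$ and $\gamma_{ijn}=\kappa_{ij}a_{in}a_{jn}+r_{in}r_{jn}$.
\begin{theorem}\label{th_closed}
We have $\omega_0=\sum_is_i'$. For $n\geq1$,
\ali{
\tr\,\bm H_{nn}&=\sum_i(\alpha_{in}\kappa_{ii}+s_i'r_{in}^2),\label{eq_c1}\\
\tr\,\bm H_{nn}^2&=\sum_{i,j}\big(\alpha_{in}\alpha_{jn}\kappa_{ij}^2+2\beta_{in}\beta_{jn}\kappa_{ij}+s_i's_j'r_{in}^2r_{jn}^2\big),\\
T(\bm c)_n^2&=\sum_{i,j}\tau_{in}(\bm c)\,\tau_{jn}(\bm c)\,\kappa_{ij}^2.
}
Moreover, with $l$ ranging over $\{0,\dots,N\}$,
\ali{
\|\bm O\|_\F^2&=\sum_{i,j}s_i's_j'\Big(\Big(\sum_l\gamma_{ijl}\Big)^2-\sum_l\gamma_{ijl}^2\Big),\\
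(\bm Q_w)_{nm}&=\sum_{i,j}s_i's_j'\kappa_{ij}^2a_{in}a_{jm}\sum_{l\neq n,m}a_{il}a_{jl},\\
(\bm Q_v)_{nm}&=\sum_{i,j}s_i's_j'r_{in}r_{jm}\sum_{l\neq n,m}\gamma_{ijl}.\label{eq_c6}
}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf_closed}.
\end{proof}
The minimization in Eq.~\eqref{eq_A} reduces to comparing $N$ explicit values.
\begin{proposition}\label{prop_min}
Let $m_j$ be the mean of the $j$ largest of $\omega_0,\dots,\omega_N$, and let $S_j$ be the sum of their squared deviations from $m_j$. Then
\ali{
\lA=\min_{2\leq j\leq N+1}\Theta(t_j),\qquad t_j=m_j-\sqrt{\frac{\|\bm O\|_\F^2+S_j}{j(j-1)}}.\label{eq_min}
}
\end{proposition}
\begin{proof}
See Appendix~\ref{pf_min}.
\end{proof}

\subsection{Interactions between Neurons}
The accuracy guarantee rests on the following estimates.
\begin{theorem}
For every activation, data set and parameter,
\ali{
&\|\bm O\|\leq\lbar,\qquad \|\bm O\|_\F\leq\sqrt{2I}\,\lbar,\qquad \|\bm O_v\|\leq\pi_v\leq\sqrt2\,\lbar,\label{eq_O}\\
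&\lambda_{\max}(\bm O_w)\leq\pi_w\leq\begin{cases}
\sqrt{2(M+1)}\,\lbar,&f\text{ monotone},\\
\sqrt2\,(M+1)\,\lbar,&\text{otherwise}.
\end{cases}\label{eq_pw}
}
\end{theorem}
\begin{proof}
See Appendices~\ref{pf_O} and \ref{pf_pw}.
\end{proof}
The matrix $\bm O$ may have large rank.
However, its trace is zero and it has at most $I$ positive eigenvalues, which removes the width from the Frobenius estimate.
For monotone $f$, a change of signs makes every block of $\bm O_w$ positive semi-definite.
This is what lowers the factor $M$ to $\sqrt M$.

\subsection{Bounds with Nearly Linear Cost}
The double sums in $\lsup$ and $\lambda_\star$ have $I^2$ terms.
For Sigmoid and SmoothReLU, which are nonnegative as well as monotone, they can be avoided.
For monotone $f$, fix signs $\epsilon_n\in\{\pm1\}$ such that $|a_{in}|=\epsilon_na_{in}$ for all $i$.
Let $\bm\epsilon\in\mathbb R^D$ equal $\epsilon_n$ on the coordinates of $\bm w_n$ and $1$ on those of $v_0,\dots,v_N$.
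Let $\bm B\in\mathbb R^{(N+1)\times(N+1)}$ have zero diagonal and off-diagonal entries $B_{nm}=\sum_is_i'\|\bm g_{in}\|r_{im}$.
\begin{theorem}\label{th_fast}
Let $f$ be nonnegative and monotone.
If $\|\bm x_i\|^2\leq M$ for all $i$, then
\ali{
\lambda_1\leq\max_n\omega_n+\pi_w+\tfrac2{\sqrt3}\big(\bm 1^\top(\bm B^\top\bm B)^k\bm 1\big)^{1/2k}\leq7\sqrt M\,\lbar,\label{eq_fast1}
}
and this bound takes $O(INM^2k)$ arithmetic operations.
If all inputs have nonnegative entries and $k'=\lceil\log_2D\rceil$, then
\ali{
\lambda_1\leq\max_n(\tr\,\bm H_{nn}^{2k'})^{1/2k'}+\|\bm O^{k'}\bm\epsilon\|^{1/k'}\leq2\sqrt2\,\lbar,\label{eq_fast2}
}
and this bound takes $O((I+M)NM^2k')$ arithmetic operations.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf_fast}.
\end{proof}
Both hypotheses hold under the normalization $\bm x_i\in[0,1]^M$ considered in~\cite{omae}.
Eq.~\eqref{eq_fast2} does not conflict with Theorem~\ref{th_opt}, since it restricts the data and uses the coordinates of the inputs.

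\section{Discussion}
An upper bound alone can show that a minimum is flat, but not that it is sharp.
Theorem~\ref{th_main} supplies the missing direction.
For a fixed input dimension, $\lambda_\star$ and $\lambda_1$ have the same order at all local minima, uniformly in the width, the data and the weights.
By contrast, growth of $\lsup$ with the width need not reflect any growth of sharpness.

A small example shows the difference.
Take Tanh, $M=1$, the samples $(x,q)=(1,1)$ and $(-1,0)$, and the critical point $\bm\theta=\bm 0$.
By Eq.~\eqref{eq_hess}, $\bm O=\bm 0$, $\bm H_{00}=1/2$, and every other diagonal block has eigenvalues $1,0,-1$.
Hence $\lambda_1=1$ and $\lambda_\star=2/\sqrt3$ for every $N$, whereas $\lsup\geq\sqrt N$.

Theorem~\ref{th_opt} marks the limit of explaining sharpness by the orthogonality of pairs of samples.
Its proof gives two data sets in which corresponding samples have the same label, the same hidden representation and the same multiset of inner products with the other samples.
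Their maximum eigenvalues nevertheless differ by a factor of order $\rho_f$.

The results have the following limitations.
Optimality holds among pairwise formulas, in the worst case and up to constants, and the hard data sets contain conflicting labels.
The bound $\lB$ involves about $\log_2N$ repeated steps, although $\lA$ involves none.
At a saddle point the upper bounds remain valid, but their accuracy is guaranteed relative to $\lbar$ rather than $\lambda_1$.
We have not measured the size of the improvement on trained networks.

\section{Conclusion}
We derived a closed-form upper bound on the maximum Hessian eigenvalue of smooth three-layer NNs with cross-entropy loss.
It is never larger than the Wolkowicz-Styan bound of~\cite{omae}, and its error factor at local minima is bounded independently of the width and the sample size.
Up to an absolute constant, this factor is optimal among pairwise formulas, and its order depends on the activation only through whether it is monotone.
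The corresponding optimal factor for deeper NNs is left open.

\appendices
\section{Activation Functions}\label{app_act}
The linear activation $y$, Sigmoid $1/(1+\exp(-y))$, Tanh, and SmoothReLU $\log(1+\exp(y))$ are increasing.
Sigmoid and SmoothReLU are also positive.
GELU is $y\Phi(y)$, where $\Phi$ is the standard normal distribution function.
It is not monotone, since it is negative on $(-\infty,0)$ and tends to $0$ at both ends of this interval.
All four nonlinear activations satisfy $f'(0)>0$ and $f'(y)\to0$ as $y\to-\infty$.

\section{Proofs}
\subsection{Proofs for Eqs.~\eqref{eq_hess}--\eqref{eq_c6}}\label{pf_closed}
The first two derivatives of the $i$-th loss term with respect to $z_i$ are $\delta_i$ and $s_i'$. Hence
\ali{
\bm H=\bm G+\sum_i\delta_i\nabla_{\bm\theta}^2z_i,\qquad \bm G=\sum_is_i'\bm g_i\bm g_i^\top.\label{eq_gn}
}
Each summand of $z_i=v_0+\sum_{n\geq1}v_nf(\bm w_n^\top\bm h_i)$ depends on one parameter group.
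Thus $\nabla_{\bm\theta}^2z_i$ is block diagonal. Its block $0$ vanishes, and its block $n\geq1$ is
\ali{
\mat{v_nf''(y_{in})\bm h_i\bm h_i^\top&f'(y_{in})\bm h_i\\ f'(y_{in})\bm h_i^\top&0}.\nn
}
This proves Eq.~\eqref{eq_hess}.

For $l\neq n$, block $(l,n)$ of $\bm O_w$ is $\sum_is_i'a_{il}a_{in}\bm h_i\bm h_i^\top$, and block $l$ of column $n$ of $\bm O_v$ is $\sum_is_i'r_{in}\bm g_{il}$.
Both vanish for $l=n$.
Eqs.~\eqref{eq_c1}--\eqref{eq_c6} follow by expanding the products and using
\ali{
\bm h_i^\top\bm h_j=\kappa_{ij},\quad \tr(\bm h_i\bm h_i^\top\bm h_j\bm h_j^\top)=\kappa_{ij}^2,\quad \bm g_{il}^\top\bm g_{jl}=\gamma_{ijl},\quad
\|\bm H_{nm}\|_\F^2=\sum_{i,j}s_i's_j'\gamma_{ijn}\gamma_{ijm}\ \ (n\neq m).\nn
}

\subsection{Proof for Eq.~\eqref{eq_min}}\label{pf_min}
There are at least two values $\omega_n$, so $\Theta(t)\to\infty$ as $|t|\to\infty$, and a minimizer $t$ exists.
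If $\bm O\neq\bm 0$, then $\Theta$ is differentiable, and $\Theta'(t)=0$ gives
\ali{
\Big(\sum_n(\omega_n-t)_+\Big)^2=\|\bm O\|_\F^2+\sum_n(\omega_n-t)_+^2.\nn
}
The number $j$ of indices with $\omega_n>t$ is therefore at least $2$.
The equation becomes $j^2(m_j-t)^2=\|\bm O\|_\F^2+S_j+j(m_j-t)^2$ with $m_j>t$, so $t=t_j$.
If $\bm O=\bm 0$, then $\Theta\geq\max_n\omega_n$ everywhere.
Equality holds at $t_2$, which in this case is the second largest $\omega_n$.

\subsection{Proof for Eq.~\eqref{eq_O}}\label{pf_O}
Both $\bm H$ and its block diagonal part lie between $\lambda_D\bm E$ and $\lambda_1\bm E$ in the semi-definite order.
Their difference is $\bm O$, so $\|\bm O\|\leq\lambda_1-\lambda_D\leq\lbar$.
The submatrices $\bm O_w$ and $\bm O_v$ obey the same bound.

By Eq.~\eqref{eq_hess}, $\bm O$ is also $\bm G$ minus the block diagonal part of $\bm G$, which is positive semi-definite.
Thus $\bm O\preceq\bm G$.
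Since $\mathrm{rank}\,\bm G\leq I$, the matrix $\bm O$ has at most $I$ positive eigenvalues, and their sum is at most $I\lbar$.
Since $\tr\,\bm O=0$, the absolute values of all its eigenvalues sum to at most $2I\lbar$.
Each is at most $\lbar$, so $\|\bm O\|_\F^2\leq2I\lbar^2$.

A positive semi-definite matrix $\bm Q$ of size at most $N+1\leq2^k$ satisfies
\ali{
\|\bm Q\|^{1/2}\leq(\tr\,\bm Q^k)^{1/2k}\leq\sqrt2\,\|\bm Q\|^{1/2}.\label{eq_schatten}
}
Taking $\bm Q=\bm Q_v$ proves the claim about $\pi_v$.

\subsection{Proof for Eq.~\eqref{eq_pw}}\label{pf_pw}
Write $\bm Z_n(\bm c)=\sum_i\tau_{in}(\bm c)\bm h_i\bm h_i^\top$, so that $T(\bm c)_n=\|\bm Z_n(\bm c)\|_\F$.
\begin{lemma}\label{lem_schur}
If all entries of $\bm c$ are positive, then $\lambda_{\max}(\bm O_w)\leq\max_nT(\bm c)_n/c_n$.
\end{lemma}
\begin{proof}
Let $\bm u$ have blocks $\bm u_1,\dots,\bm u_N\in\mathbb R^{M+1}$, and put $b_{in}=\bm h_i^\top\bm u_n$.
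We use $2|b_{in}b_{im}|\leq(c_m/c_n)b_{in}^2+(c_n/c_m)b_{im}^2$ and the symmetry in the ordered pair $(n,m)$ to obtain
\ali{
\bm u^\top\bm O_w\bm u=\sum_is_i'\sum_{n\neq m}a_{in}a_{im}b_{in}b_{im}
\leq\sum_is_i'\sum_{n\neq m}|a_{in}a_{im}|\frac{c_m}{c_n}b_{in}^2
=\sum_n\frac{\bm u_n^\top\bm Z_n(\bm c)\bm u_n}{c_n}.\nn
}
Finally, $\bm u_n^\top\bm Z_n(\bm c)\bm u_n\leq T(\bm c)_n\|\bm u_n\|^2$.
\end{proof}

Suppose first that $f$ is monotone.
Since $\bm Z_n$ is linear in $\bm c$, the map $T$ is positively homogeneous and entrywise subadditive.
Take any $t>\pi_w$, so that $t^{-k}T^k(\bm 1)\leq\bm 1$, and put $\bm c=\sum_{j=0}^{k-1}t^{-j}T^j(\bm 1)\geq\bm 1$.
Entrywise,
\ali{
T(\bm c)\leq\sum_{j=0}^{k-1}t^{-j}T^{j+1}(\bm 1)=t\big(\bm c-\bm 1+t^{-k}T^k(\bm 1)\big)\leq t\bm c.\nn
}
Lemma~\ref{lem_schur} gives $\lambda_{\max}(\bm O_w)\leq t$, and hence $\lambda_{\max}(\bm O_w)\leq\pi_w$.

For the other inequality, let $\bm c$ be any nonnegative vector.
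Let $\bm C$ be the vertical stack of the matrices $\epsilon_mc_m\bm E_{M+1}$ for $1\leq m\leq N$.
Because $|a_{in}|=\epsilon_na_{in}$, block $n$ of $\bm O_w\bm C$ equals $\epsilon_n\bm Z_n(\bm c)$. Therefore
\ali{
\|T(\bm c)\|=\|\bm O_w\bm C\|_\F\leq\|\bm O_w\|\,\|\bm C\|_\F\leq\sqrt{M+1}\,\lbar\,\|\bm c\|.\nn
}
Applying this $k$ times from $\|\bm 1\|=\sqrt N$ gives $\pi_w\leq N^{1/2k}\sqrt{M+1}\,\lbar\leq\sqrt{2(M+1)}\,\lbar$.

Suppose now that $f$ is not monotone.
Let $\bm V_l=\bm E_N\otimes\bm e_l$, where $\bm e_0,\dots,\bm e_M$ is the standard basis of $\mathbb R^{M+1}$.
Then $\bm Q_w=\sum_l\bm V_l^\top\bm O_w^2\bm V_l$, and every summand is positive semi-definite.
Hence $\|\bm O_w\bm V_l\|^2\leq\|\bm Q_w\|\leq(M+1)\lbar^2$.
Any unit vector can be written as $\bm u=\sum_l\bm V_l\bm u_l$ with $\sum_l\|\bm u_l\|^2=1$, and so
\ali{
\|\bm O_w\bm u\|\leq\|\bm Q_w\|^{1/2}\sum_l\|\bm u_l\|\leq\sqrt{M+1}\,\|\bm Q_w\|^{1/2}.\nn
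}
Together with Eq.~\eqref{eq_schatten}, these estimates give $\|\bm O_w\|\leq\pi_w\leq\sqrt2(M+1)\lbar$.

\subsection{Proofs for Eqs.~\eqref{eq_main1}, \eqref{eq_main2}, and \eqref{eq_equal}}\label{pf_main}
We use the following restatement of the Wolkowicz-Styan inequality.
\begin{lemma}\label{lem_ws}
For a symmetric $d\times d$ matrix, $\lambda_{\max}(\bm A)\leq\omega(\bm A)=\min_t\{t+\|\bm A-t\bm E\|_\F\}$.
For $d\geq2$, the minimum is attained at $t=\mu-\sigma/\sqrt{d-1}$.
\end{lemma}
\begin{proof}
Clearly $\lambda_{\max}(\bm A)\leq t+\|\bm A-t\bm E\|_\F$ for all $t$.
By the Cauchy-Schwarz inequality,
\ali{
(\mu-t)+\sqrt{d-1}\,\sigma\leq\sqrt d\sqrt{(\mu-t)^2+\sigma^2}=\|\bm A-t\bm E\|_\F.\nn
}
Equality holds at the stated $t$, or at $t=\mu$ if $d=1$.
\end{proof}

\emph{Validity of $\lA$.}
Let $\bm u$ be a unit vector with blocks $\bm u_0,\dots,\bm u_N$. For every $t$,
\ali{
\bm u^\top\bm H\bm u-t\leq\sum_n(\omega_n-t)_+\|\bm u_n\|^2+\sum_{n\neq m}\|\bm H_{nm}\|_\F\|\bm u_n\|\|\bm u_m\|\leq\Theta(t)-t.\nn
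}
The last step is the Cauchy-Schwarz inequality with $\sum_{n,m}\|\bm u_n\|^2\|\bm u_m\|^2=1$.
Thus $\lambda_1\leq\lA$.

\emph{Validity of $\lB$.}
Split a unit vector as $\bm u=\bm u_w+\bm u_v$ according to the $w$- and $v$-coordinates, and put $\eta=\|\bm u_v\|^2$.
By Eqs.~\eqref{eq_O} and \eqref{eq_pw},
\ali{
\bm u^\top\bm O\bm u=\bm u_w^\top\bm O\bm u_w+(2\bm u_w+\bm u_v)^\top\bm O\bm u_v
\leq\pi_w+\sqrt{(4-3\eta)\eta}\,\|\bm O_v\|.\nn
}
Since $(4-3\eta)\eta\leq4/3$ and $\bm H-\bm O\preceq(\max_n\omega_n)\bm E$, we obtain
\ali{
\lambda_1\leq\max_n\omega_n+\pi_w+\tfrac2{\sqrt3}\|\bm O_v\|\leq\lB.\label{eq_split}
}

\emph{Comparison with $\lsup$.}
Lemma~\ref{lem_ws} gives $(\omega_n-t_0)_+\leq\|\bm H_{nn}-t_0\bm E\|_\F$ for every $n$. Therefore
\ali{
\lA\leq\Theta(t_0)\leq t_0+\|\bm H-t_0\bm E\|_\F=\lsup,\nn
}
which completes Eq.~\eqref{eq_main1}.
If $\lambda_\star=\lsup$, each of these blockwise inequalities is an equality.
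Then either $\bm H_{nn}=t_0\bm E$, or the function $t+\|\bm H_{nn}-t\bm E\|_\F$ is differentiable and minimal at $t_0$.
The identity in Eq.~\eqref{eq_equal} is trivial in the first case. In the second, it states that the derivative vanishes.

\emph{Accuracy.}
By Eq.~\eqref{eq_hess}, the range of $\bm H_{nn}$ lies in $\mathrm{span}\{\bm h_i\}\times\mathbb R$ for $n\geq1$. Thus, for all $n$,
\ali{
\omega_n\leq\|\bm H_{nn}\|_\F\leq\sqrt{\min\{I+1,M+2\}}\;\lbar.\label{eq_om}
}
Taking $t=\max_n\omega_n$ in Eq.~\eqref{eq_A} and using Eq.~\eqref{eq_O} gives $\lA\leq(\sqrt{I+1}+\sqrt{2I})\lbar\leq3\sqrt I\,\lbar$.
Eqs.~\eqref{eq_O}, \eqref{eq_pw} and \eqref{eq_om} give
\ali{
\frac{\lB}{\lbar}\leq\begin{cases}
\sqrt{M+2}+\sqrt{2M+2}+\sqrt{8/3}\leq6\sqrt M,&f\text{ monotone},\\
\sqrt{M+2}+\sqrt2(M+1)+\sqrt{8/3}\leq7M,&\text{otherwise}.
\end{cases}\nn
}
Finally, $\lambda_\star\leq\lsup\leq\|\bm H\|_\F\leq\sqrt D\,\lbar\leq2\sqrt{MN}\,\lbar$.
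These three estimates prove Eq.~\eqref{eq_main2}.

\subsection{Proof for Eq.~\eqref{eq_loose}}\label{pf_loose}
Call a data set \emph{paired} if it is a union of pairs $(\bm x,0),(\bm x,1)$.
\begin{lemma}\label{lem_pair}
If the data set is paired and $z_i=0$ for all $i$, then $\bm\theta$ is a global minimum and $\bm H=\frac14\sum_i\bm g_i\bm g_i^\top$.
\end{lemma}
\begin{proof}
A pair contributes $-\log(p(1-p))$ to $L$, which is smallest at $p=1/2$.
There $s_i'=1/4$, and the two values $\delta_i=\pm1/2$ cancel in Eq.~\eqref{eq_gn}.
\end{proof}
Let $m=\lfloor(M-1)/2\rfloor$, so that $m\geq1$ and $m+2\leq M$.
Let $\bm d_n=(\cos(2\pi n/N),\sin(2\pi n/N))$, and let $\bm e_1,\dots,\bm e_m$ be the standard basis of $\mathbb R^m$.
Take the inputs $(\bm d_n,\pm\sqrt{2m}\,\bm e_l,\bm 0)\in\mathbb R^M$ for all $n$, $l$ and both signs, each with both labels.
Then $I=4mN\leq2MN$ and $\|\bm x_i\|^2=1+2m\leq M$.

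On an input that begins with $\bm d$, let neuron $n$ compute $y=K(\bm d_n^\top\bm d-1)$, and let $v_n=t$ for all $n\geq1$.
By rotational symmetry, $\sum_{n\geq1}f(y_{in})$ does not depend on $i$.
We can therefore choose $v_0$ so that every $z_i$ vanishes, and Lemma~\ref{lem_pair} applies.

Let $t\to\infty$ and then $K\to\infty$.
We have $y_{in}=0$ if $\bm x_i$ begins with $\bm d_n$, and $y_{in}\to-\infty$ otherwise.
Hence $\bm H/t^2$ tends to a block diagonal matrix that vanishes on the $v$-coordinates.
Its block for $\bm w_n$ is $\frac14f'(0)^2\sum\bm h_i\bm h_i^\top$, summed over the $4m$ samples that begin with $\bm d_n$.
The cross terms cancel between the two signs, so
\ali{
\sum\bm h_i\bm h_i^\top=4m\mat{1\\ \bm d_n}\mat{1\\ \bm d_n}^\top\oplus8m\bm E_m\oplus\bm 0.\nn
}
This is $8m$ times an orthogonal projection of rank $m+1$.
The limit of $\bm H/t^2$ is thus a positive multiple of a projection of rank $\eta D$, where $\eta=N(m+1)/D$.
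Since $M/2\leq m+1\leq(M+1)/2$ and $N(M+2)<D\leq N(M+3)$, we have $1/4\leq\eta\leq1/2$. Therefore
\ali{
\frac{\lsup}{\lambda_1}\to\eta+\sqrt{(D-1)\eta(1-\eta)}\geq\frac14+\frac{\sqrt3}4\sqrt{D-1}\geq\frac{\sqrt3}4\sqrt D,\nn
}
where the last step uses $D\geq6$.
As $\sqrt3/4>2/5$, Eq.~\eqref{eq_loose} holds for suitable finite $K$ and $t$.

\subsection{Proof for Eq.~\eqref{eq_opt}: Step 1}\label{pf_opt1}
We first give a condition under which pairwise formulas cannot distinguish two data sets.
\begin{lemma}\label{lem_color}
Consider two data sets of size $I$, a common $\bm\theta$, and a common partition of $\{1,\dots,I\}$ into classes.
Suppose that $q_i$, $(y_{in})_n$, $\|\bm x_i\|$ and, for each class $\mathcal C$, the multiset $\{\bm x_i^\top\bm x_l:l\in\mathcal C\}$ depend only on the class of $i$, and agree in the two data sets.
Then every pairwise formula has the same value on both.
\end{lemma}
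\begin{proof}
Let the \emph{type} of $(i,j)$ consist of the classes of $i$ and $j$, the number $(\bm E)_{ij}$, and $\bm x_i^\top\bm x_j$.
By hypothesis, the multiset of types in row $i$ depends only on the class of $i$ and agrees in the two data sets.
We claim that the $(i,j)$ entry of a pairwise array is a function of the type of $(i,j)$, with the same function for both data sets.
This holds for the initial arrays, and it is preserved by entrywise functions and by transposition.
A row sum or row maximum is determined by the multiset of types in the row, so the third operation preserves it as well.
Summing over all entries proves the lemma.
\end{proof}
In Steps 2 and 3 we build two such data sets, indexed by $s=1,2$, which both satisfy Lemma~\ref{lem_pair}.
Let $U^{(s)}$ and $\lambda_1^{(s)}$ denote the corresponding values. Then
\ali{
\frac{U^{(1)}}{\lambda_1^{(1)}}=\frac{U^{(2)}}{\lambda_1^{(1)}}\geq\frac{\lambda_1^{(2)}}{\lambda_1^{(1)}},\nn
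}
so it suffices to make the last ratio large.
Both constructions contain a scale $K\to\infty$ and use an NN whose output $z$ vanishes identically.
To reach exactly $I$ samples, we add pairs $(\bm 0,0),(\bm 0,1)$ and put each added sample in its own class.
This affects neither the hypotheses of the two lemmas nor the limit of $\bm H/K^2$.

\subsection{Proof for Eq.~\eqref{eq_opt}: Step 2}\label{pf_opt2}
Here we obtain the factor $\frac18\sqrt{\min\{I,M\}}$ for every nonconstant $f$.
For $P=4^e$ with $e\geq0$, the Kronecker power $(2\bm E_4-\bm J_4)^{\otimes e}$ is symmetric, has entries $\pm1$ and unit diagonal, and has square $P\bm E$.
Consequently,
\ali{
\bm\Gamma^{(1)}=\sqrt P\,\bm E+(2\bm E_4-\bm J_4)^{\otimes e},\qquad \bm\Gamma^{(2)}=\sqrt P\,\bm E+\bm J_P\nn
}
are positive semi-definite, have the same diagonal, and agree entrywise up to sign. Moreover,
\ali{
\frac{\lambda_{\max}(\bm\Gamma^{(2)})}{\lambda_{\max}(\bm\Gamma^{(1)})}=\frac{\sqrt P+P}{2\sqrt P}>\frac{\sqrt P}2.\label{eq_gamma}
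}
Choose $\bm b_1^{(s)},\dots,\bm b_P^{(s)}\in\mathbb R^P$ with Gram matrix $\bm\Gamma^{(s)}$.

Let $P$ be the largest power of $4$ with $P\leq\min\{M,I/4\}$, so that $P>\min\{I,M\}/16$.
Data set $s$ contains the inputs $(\pm K\bm b_l^{(s)},\bm 0)\in\mathbb R^M$, each with both labels.
The two samples with the same $l$ and the same label form a class.
Pick $y_0$ with $f'(y_0)\neq0$.
Set $\bm w_1=(y_0,0,\dots,0)$, $v_1=1$ and $v_0=-f(y_0)$, and set all other parameters to zero.
Then $z\equiv0$, and $y_{in}$ does not depend on the input.

The inner products of a sample of index $l$ with a class of index $l'$ are $\pm K^2|\Gamma^{(s)}_{ll'}|$, so Lemma~\ref{lem_color} applies.
By Lemma~\ref{lem_pair}, the only nonzero block of $\lim_{K\to\infty}\bm H/K^2$ is $f'(y_0)^2\sum_l\bm b_l^{(s)}\bm b_l^{(s)\top}$.
Its maximum eigenvalue is $f'(y_0)^2\lambda_{\max}(\bm\Gamma^{(s)})$.
By Eq.~\eqref{eq_gamma}, for large $K$,
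\ali{
\lambda_1^{(2)}/\lambda_1^{(1)}>\sqrt P/2>\tfrac18\sqrt{\min\{I,M\}}.\nn
}
This settles the monotone case.

\subsection{Proof for Eq.~\eqref{eq_opt}: Step 3}\label{pf_opt3}
Let $f$ be non-monotone, and put $m_0=\min\{M,N,\sqrt I\}$.
Since $M\sqrt I\geq\min\{M^2,I\}$, we have $\rho_f^2\leq\min\{I,Mm_0\}$.
If $m_0<36$, then $\rho_f\leq6\sqrt{\min\{I,M\}}$, and Step 2 already gives the factor $\rho_f/48$.
We therefore assume $m_0\geq36$.

Let $\nu$ be the largest power of $3$ with $4\nu\leq m_0$, so that $\nu\geq9$ and $\nu>m_0/12$.
Let $P\geq1$ be the largest power of $4$ with $P\leq\min\{M/(4\nu),I/(16\nu^2)\}$, and take $\bm\Gamma^{(s)}$ and $\bm b_l^{(s)}$ as in Step 2 for this $P$. Then
\ali{
\nu^2P>\min\{M\nu/16,\ I/64\}\geq\rho_f^2/192.\label{eq_size}
}

\emph{Quadratic phases.}
Let $\mathbb K$ be the field with $\nu$ elements.
Let $\chi$ be a nontrivial additive character of $\mathbb K$; its values are cube roots of unity.
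Let $\mathcal Z$ be the group of sixth roots of unity.
For $u=(\alpha,\beta)\in\mathbb K^2$, define
\ali{
\bm\phi_u=\big(\chi(\alpha t^2+\beta t)\big)_{t\in\mathbb K}\in\mathbb C^\nu,\qquad S(u)=\sum_{t\in\mathbb K}\chi(\alpha t^2+\beta t).\nn
}
We claim that
\ali{
S(\xi u)\in\mathcal Z\cdot S(u)\quad\text{for all }\xi\in\mathbb K\setminus\{0\}.\label{eq_gauss}
}
If $\alpha=0$, both sums equal $\nu$ when $\beta=0$ and vanish otherwise.
If $\alpha\neq0$, completing the square gives $S(\alpha,\beta)=\chi(-\beta^2/(4\alpha))S(\alpha,0)$.
With $\psi$ the quadratic character, extended by $\psi(0)=0$, we also have
\ali{
S(\alpha,0)=\sum_{t}(1+\psi(t))\chi(\alpha t)=\psi(\alpha)\sum_t\psi(t)\chi(t)=\psi(\alpha)S(1,0).\nn
}
Thus $S(u)$ and $S(\xi u)$ both lie in $\mathcal Z\cdot S(1,0)$, which proves Eq.~\eqref{eq_gauss}.

\emph{The data sets and the NN.}
Write $\mathcal R\bm\phi=(\mathrm{Re}\,\bm\phi,\mathrm{Im}\,\bm\phi)\in\mathbb R^{2\nu}$.
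The continuous function $f'$ takes both signs, so its range contains $[-c,c]$ for some $c>0$.
For each $u$, choose $\bm\eta_u\in\mathbb R^{2\nu}$ such that $f'(\bm\eta_u)=c\,\mathcal R\bm\phi_u$ entrywise.
Fix $\xi_1\in\mathbb K\setminus\{0,1,-1\}$ and $\xi_2=1$.
Data set $s$ contains the inputs
\ali{
\big(K\,\bm b_l^{(s)}\otimes\mathcal R(\zeta\bm\phi_{\xi_su}),\ \bm\eta_u,\ \bm 0\big)\in\mathbb R^M,\qquad 1\leq l\leq P,\quad u\in\mathbb K^2,\quad \zeta\in\mathcal Z,\nn
}
each with both labels.
This uses $2\nu P+2\nu\leq M$ coordinates and $12\nu^2P\leq I$ samples.
For $1\leq n\leq2\nu$, let neurons $n$ and $n+2\nu$ both read the input coordinate that holds $(\bm\eta_u)_n$, with weight $1$.
Set $v_n=1$ and $v_{n+2\nu}=-1$, and set all other parameters to zero.
This uses $4\nu\leq N$ neurons, and $z\equiv0$.

Let the six samples with the same $l$, $u$ and label form a class.
The norm of an input and its values $y_{in}$ depend only on $u$.
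The inner product of the inputs indexed by $(l,u,\zeta)$ and $(l',u',\zeta')$ is
\ali{
K^2\,\Gamma^{(s)}_{ll'}\,\mathrm{Re}\big(\zeta\overline{\zeta'}\,S(\xi_s(u-u'))\big)+\bm\eta_u^\top\bm\eta_{u'}.\nn
}
As $\zeta'$ ranges over $\mathcal Z$, the multiset of these values depends on neither $\zeta$ nor $s$.
This follows from Eq.~\eqref{eq_gauss}, from $\Gamma^{(1)}_{ll'}=\pm\Gamma^{(2)}_{ll'}$, and from $-1\in\mathcal Z$.
Hence Lemma~\ref{lem_color} applies.

\emph{The maximum eigenvalues.}
Up to the order of the coordinates, the nonzero part of $\lim_{K\to\infty}\bm g_i/K$ is
\ali{
c\,(1,-1)^\top\otimes\bm b_l^{(s)}\otimes\bm d_{u\zeta},\qquad \bm d_{u\zeta}=\mathcal R(\zeta\bm\phi_{\xi_su})\otimes\mathcal R\bm\phi_u.\nn
}
Put $\bm C^{(s)}=\sum_{u,\zeta}\bm d_{u\zeta}\bm d_{u\zeta}^\top$. By Lemma~\ref{lem_pair},
\ali{
\lambda_1^{(s)}/K^2\to c^2\,\lambda_{\max}(\bm\Gamma^{(s)})\,\lambda_{\max}(\bm C^{(s)}).\label{eq_limit}
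}
The map $\mathcal R\bm\phi\mapsto(\bm\phi,\overline{\bm\phi})/\sqrt2$ is given by a unitary matrix, which we apply to both factors of $\bm d_{u\zeta}$.
The new coordinates are indexed by $(\varepsilon,\varepsilon',t,t')\in\{\pm1\}^2\times\mathbb K^2$ and equal
\ali{
\tfrac12\zeta^\varepsilon\chi(\alpha X+\beta Y),\qquad X=\varepsilon\xi_st^2+\varepsilon't'^2,\quad Y=\varepsilon\xi_st+\varepsilon't'.\nn
}
By the orthogonality of the characters of $\mathcal Z\times\mathbb K^2$, an entry of the transformed $\bm C^{(s)}$ is $3\nu^2/2$ if its two indices have the same triple $(\varepsilon,X,Y)$, and $0$ otherwise.
Thus $\lambda_{\max}(\bm C^{(s)})$ is $3\nu^2/2$ times the largest number of indices that share a triple.

For $s=2$, the $\nu$ indices $(1,-1,t,t)$ share the triple $(1,0,0)$.
For $s=1$, fix a triple and one of the two values of $\varepsilon'$.
Then $t'=\varepsilon'(Y-\varepsilon\xi_1t)$, and the equation for $X$ becomes a quadratic equation in $t$ with leading coefficient $\xi_1(\varepsilon+\varepsilon'\xi_1)\neq0$.
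So at most four indices share a triple.
It follows that $\lambda_{\max}(\bm C^{(2)})/\lambda_{\max}(\bm C^{(1)})\geq\nu/4$.
By Eqs.~\eqref{eq_gamma}, \eqref{eq_size} and \eqref{eq_limit}, for large $K$,
\ali{
\frac{\lambda_1^{(2)}}{\lambda_1^{(1)}}>\frac{\nu\sqrt P}8>\frac{\rho_f}{8\sqrt{192}}>\frac{\rho_f}{111}.\nn
}

\subsection{Proofs for Eqs.~\eqref{eq_fast1} and \eqref{eq_fast2}}\label{pf_fast}
Let $\bm A$ be an entrywise nonnegative $d\times d$ matrix, and let $j\geq1$ satisfy $d\leq2^j$. Then
\ali{
\|\bm A\|^{2j}\leq\tr(\bm A^\top\bm A)^j\leq\bm 1^\top(\bm A^\top\bm A)^j\bm 1\leq2^j\|\bm A\|^{2j}.\label{eq_nonneg}
}

Assume that $\|\bm x_i\|^2\leq M$.
Block $n$ of $\bm O_v\bm u$ has norm at most $\sum_mB_{nm}|u_m|$, so $\|\bm O_v\|\leq\|\bm B\|$.
Eqs.~\eqref{eq_split} and \eqref{eq_nonneg} give the first inequality in Eq.~\eqref{eq_fast1}.
For the second, define $\bm Y\in\mathbb R^{(N+1)\times D}$ as follows.
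Row $n$ has the entry $1$ at $v_n$, the entry $\epsilon_n\sqrt{M+1}$ at the bias of neuron $n$ if $n\geq1$, and zeros elsewhere.
The rows are orthogonal, so $\|\bm Y\|=\sqrt{M+2}$. The diagonal of $\bm Y\bm O_v$ vanishes, and for $n\neq m$,
\ali{
0\leq B_{nm}\leq\sum_is_i'\big(\sqrt{M+1}\,|a_{in}|+r_{in}\big)r_{im}=(\bm Y\bm O_v)_{nm}.\nn
}
Hence $\|\bm B\|\leq\|\bm Y\bm O_v\|\leq\sqrt{M+2}\,\lbar$.
By Eqs.~\eqref{eq_pw}, \eqref{eq_om} and \eqref{eq_nonneg}, the bound is at most
\ali{
\Big(\sqrt{M+2}+\sqrt{2M+2}+\sqrt{8(M+2)/3}\Big)\lbar\leq(\sqrt3+2+\sqrt8)\sqrt M\,\lbar\leq7\sqrt M\,\lbar.\nn
}

Assume instead that the inputs are nonnegative.
By Eq.~\eqref{eq_hess}, the symmetric matrix $\bm A=\mathrm{diag}(\bm\epsilon)\,\bm O\,\mathrm{diag}(\bm\epsilon)$ is entrywise nonnegative, and $\|\bm O^{k'}\bm\epsilon\|^2=\bm 1^\top\bm A^{2k'}\bm 1$.
By Eq.~\eqref{eq_nonneg}, the second term of the bound in Eq.~\eqref{eq_fast2} lies between $\|\bm O\|$ and $\sqrt2\,\lbar$.
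Every $\bm H_{nn}$ has size at most $2^{k'}$, so the first term lies between $\|\bm H-\bm O\|$ and $\sqrt2\,\lbar$.
This proves Eq.~\eqref{eq_fast2}.

For the operation counts, each sum over $m\neq n$ is obtained by subtracting one term from the full sum, which is computed once per sample.
A product of $\bm B$ or $\bm B^\top$ with a vector then takes $O(IN)$ operations, and a product with $\bm O$ takes $O(INM)$.
One evaluation of Eq.~\eqref{eq_T} takes $O(INM^2)$ operations, as does forming all the blocks $\bm H_{nn}$.
The powers of these blocks take $O(NM^3k')$ operations in total.

\begin{thebibliography}{99}
\bibitem{hochreiter} S. Hochreiter and J. Schmidhuber, ``Flat minima,'' \emph{Neural Computation}, vol.~9, pp.~1--42, 1997.
\bibitem{dinh} L. Dinh, R. Pascanu, S. Bengio, and Y. Bengio, ``Sharp minima can generalize for deep nets,'' in \emph{Proc. ICML}, 2017.
\bibitem{ghorbani} B. Ghorbani, S. Krishnan, and Y. Xiao, ``An investigation into neural net optimization via Hessian eigenvalue density,'' in \emph{Proc. ICML}, 2019.
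\bibitem{omae} Y. Omae, K. Sakai, Y. Kakimoto, M. Sasaki, Y. Sakai, and H. Takahashi, ``Wolkowicz-Styan upper bound on the Hessian eigenspectrum for cross-entropy loss in nonlinear smooth neural networks,'' arXiv:2604.10202, 2026.
\bibitem{ws} H. Wolkowicz and G. P. H. Styan, ``Bounds for eigenvalues using traces,'' \emph{Linear Algebra Appl.}, vol.~29, pp.~471--506, 1980.
\bibitem{omae2} Y. Omae, K. Sakai, Y. Kakimoto, M. Sasaki, Y. Sakai, and H. Takahashi, ``Closed-form steepest descent direction toward flat minima: Reducing upper bounds on the loss Hessian eigenspectrum in neural networks,'' arXiv:2606.28662, 2026.
\bibitem{singh} S. P. Singh et al., ``Cracking the Hessian,'' 2025, as described in~\cite{omae}.
\bibitem{jsingh} J. Singh, E. Monzio Compagnoni, and A. Orvieto, ``How the Hessian-spectrum of neural networks depends on data,'' arXiv:2607.13631, 2026.
\bibitem{liu} C. Liu, L. Zhu, and M. Belkin, ``On the linearity of large non-linear models: When and why the tangent kernel is constant,'' arXiv:2010.01092, 2020.
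\bibitem{riedl} K. Riedl, K. Spiliopoulos, and J. Sirignano, ``Convergence analysis of Newton's method for neural networks in the overparameterized limit,'' arXiv:2605.08352, 2026.
\bibitem{dong} Z. Dong, Y. Zhang, J. Yao, and R. Sun, ``Towards quantifying the Hessian structure of neural networks,'' arXiv:2505.02809, 2025.
\bibitem{sharma} R. Sharma, R. Kumar, and R. Saini, ``Note on bounds for eigenvalues using traces,'' arXiv:1409.0096, 2014.
\bibitem{verma} M. Verma and R. Kumar, ``Some central moments inequalities with applications,'' arXiv:2508.08818, 2025.
\bibitem{feingold} D. G. Feingold and R. S. Varga, ``Block diagonally dominant matrices and generalizations of the Gerschgorin circle theorem,'' \emph{Pacific J. Math.}, vol.~12, pp.~1241--1250, 1962.
\bibitem{horn} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed. Cambridge University Press, 2013.
\bibitem{lemmens} B. Lemmens and R. Nussbaum, \emph{Nonlinear Perron-Frobenius Theory}. Cambridge University Press, 2012.
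\bibitem{immerman} N. Immerman and E. Lander, ``Describing graphs: A first-order approach to graph canonization,'' in \emph{Complexity Theory Retrospective}. Springer, 1990, pp.~59--81.
\bibitem{grohe} M. Grohe, K. Kersting, M. Mladenov, and E. Selman, ``Dimension reduction via colour refinement,'' arXiv:1307.5697, 2013.
\bibitem{bilu} Y. Bilu and N. Linial, ``Lifts, discrepancy and nearly optimal spectral gap,'' \emph{Combinatorica}, vol.~26, pp.~495--519, 2006.
\bibitem{wootters} W. K. Wootters and B. D. Fields, ``Optimal state-determination by mutually unbiased measurements,'' \emph{Annals of Physics}, vol.~191, pp.~363--381, 1989.
\end{thebibliography}

\end{document}
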